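\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}

\begin{document}

\title{Resolution Limits for Frequency Band Analysis of Gaussian Factor Time Series with Unknown Time-Varying Loadings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Frequency band analysis looks for the frequencies at which the time-varying behavior of a signal changes. We determine how accurately these partition points can be located in a Gaussian factor model where each band has its own unknown time-varying loadings. The partition points are well separated, the loadings are Lipschitz in time and constant over each band, and adjacent bands load on linearly independent directions. With $T$ observations, $p$ channels, pervasive factors and noise level $\sigma\le1$, the minimax rate is $1/(T\log n)$ for large $n=\min(T,p/\sigma^2)$. The Fourier resolution $1/T$ can thus be beaten, but only by a logarithm. The lower bound of order $1/(T\log T)$ holds even without noise, and even for analytic loadings known to within any fixed power of $1/T$. In particular, it applies to a scalar low-pass series with unknown real analytic amplitude. For a noise-free scalar band-pass series with the same class of amplitudes, the minimax rate is instead $T^{-3/2}$, up to a factor $\log T$.
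\end{abstract}

\section{Introduction}

Biomedical signals are commonly summarized by the power they carry in a few frequency bands. In electroencephalography (EEG), the limits of the Alpha band differ from one person to another (Doppelmayr et al., 1998), so there is reason to estimate them from data. It is then natural to ask how accurately this can be done when the dynamics within each band are also unknown.

In the statistical literature, the problem is posed through time-varying spectra (Priestley, 1965; Dahlhaus, 1997). Bruce et al.\ (2020) define partition points as the frequencies at which the demeaned time-varying spectrum jumps, and Bagchi and Bruce (2021) treat functional data. Sundararajan and Bruce (2023) consider multivariate series. They state a consistency result for the number of partition points, but give no rate for their locations. Their simulations use spectral matrices of rank one or two, their EEG analysis associates different channels with different partition points, and they suggest factor structure as a route to high dimensions. These features motivate the model below. For stationary series with a parametric, piecewise continuous spectral density, Taniguchi (2008) studies estimation of the discontinuities on the scale $1/T$.

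In signal processing, Chen and Price (2019) and Cai et al.\ (2026) study the recovery of bands from deterministic signals under adversarial noise. In approximation theory, the Christoffel function at a jump of the weight depends logarithmically on the ratio of the two levels (Danka, 2015), and Charlier and Claeys (2015) study Toeplitz determinants as one level tends to zero. These last results suggest that a sharp edge carries extra information. They concern stationary structure, however, and an unknown modulation smears every edge over a range of order $1/T$.

In this work, we find how much of that information survives unknown modulation. First, when adjacent bands have linearly independent Lipschitz loadings and the signal-to-noise ratio is large, we construct an estimator that beats $1/T$ by a logarithmic factor. We know of no earlier rate faster than $1/T$ with unknown time-varying dynamics. Second, we prove a matching lower bound around every parameter value. It shows that a polynomially small analytic uncertainty in the loadings limits the rate to $1/(T\log T)$, even with no noise. Finally, we show that the position of the band matters. For a noise-free scalar series with one active band and unknown real analytic amplitude, the rate is $1/(T\log T)$ if the band contains frequency zero. It is $T^{-3/2}$, up to a logarithm, if the band stays away from $0$ and $1/2$.

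Several tools come from elsewhere. Our taper is built from the Kaiser window (Kaiser and Schafer, 1980), and our extrapolation lemma is in the spirit of Demanet and Townsend (2019). The main lower bound uses a nonlinear shift of a Gaussian measure, as in Ramer (1974). The band-pass estimator is related to the recovery of band-pass signals from zero crossings (Logan, 1977), and to the recovery of the modulus of a Gaussian analytic function from its zeros (Peres and Vir\'ag, 2005).

Section \ref{sec:meth} gives the model, the estimator and the theorems. Section \ref{sec:ex} examines the assumptions through examples, and Section \ref{sec:end} concludes. All proofs are in the Appendix.

\section{Methodology}\label{sec:meth}

We first introduce the model and the estimator. The lower bound follows, and the band-pass case comes last. Throughout, $\ee(x)=e^{2\pi ix}$, frequencies are taken modulo one, and $\|\cdot\|$ is the Euclidean or Frobenius norm.

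\subsection{Model}

Let $0=\omega_0<\omega_1<\dots<\omega_K<\omega_{K+1}=1/2$, with $K\ge1$. The \emph{end bands} are $B_1=[-\omega_1,\omega_1]$ and $B_{K+1}=[\omega_K,1-\omega_K]$. The \emph{interior bands} are $B_j=[\omega_{j-1},\omega_j]$, $2\le j\le K$. Band $j$ has a $p\times r_j$ loading matrix $A_j(u)$, $u\in[0,1]$, which is real for end bands and complex for interior bands. We observe
\begin{equation}\label{eq:model}
X_t=\int_{-1/2}^{1/2}A(t/T,\lambda)\,\ee(\lambda t)\,d\xi(\lambda)+N_t,\qquad t=1,\dots,T.
\end{equation}
Here $\xi$ is the spectral measure of a real $r$-variate standard Gaussian white noise. On $B_j$, the matrix $A(u,\lambda)$ is $A_j(u)$ padded with zero columns, and $A(u,-\lambda)=\overline{A(u,\lambda)}$.

\begin{assumption}[Separated partition points]\label{as:sep}
For a fixed $c_0\in(0,1/8]$, we have $\omega_{j+1}-\omega_j\ge c_0$ for $0\le j\le K$.
\end{assumption}

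\begin{assumption}[Distinct spatial patterns]\label{as:load}
We have $1\le r_j\le r$ for $j\le K$, and $0\le r_{K+1}\le r$. For a fixed $\kappa\in(0,1/2]$, each $A_j$ is Lipschitz with constant $1/\kappa$. Each matrix $[A_j(u),A_{j+1}(u)]$ has full column rank and singular values in $[\kappa,1/\kappa]$.
\end{assumption}

\begin{assumption}[Noise]\label{as:noise}
The vector $(N_1,\dots,N_T)$ is centered Gaussian and independent of $\xi$. Its covariance matrix is at most $(\sigma^2/p)I_{pT}$, where $0\le\sigma\le1$.
\end{assumption}

This is the scaling of a pervasive factor model after the data are divided by $\sqrt p$. We put
\[
n=\min(T,p/\sigma^2),
\]
so that $n=T$ without noise. The bounds $c_0,r,\kappa,\sigma$ are known. The number $K$, the ranks, the loadings and the noise covariance are unknown.

The signal has spectral matrix $F_j(u)=A_j(u)A_j(u)^*$ on $B_j$. Its demeaned version therefore has the banded form of Sundararajan and Bruce (2023). We do not impose their summability condition on moving average coefficients, because it makes the spectral matrix continuous in frequency and so excludes jumps.

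\subsection{Finding the number and locations of partition points}

The spectral matrix determines $A_j(u)$ only up to a time-varying unitary matrix, and such a matrix can displace an edge by order $1/T$. We avoid estimating it by taking an inner product between the two edges of a band. The unitary matrix cancels, and the product reveals the width of the band. The partition points are then sums of widths.

Fix a real, even Schwartz function $\psi$ whose Fourier transform is supported in $[-1,1]$, equals $1$ on $[-1/4,1/4]$, and satisfies $0\le\widehat\psi\le1$ and $\int\widehat\psi^2=1$. Define
\begin{align*}
J_m(u,\omega)&=\sqrt{m/T}\sum_{t=1}^T\psi\big(m(u-t/T)\big)X_t\,\ee(-\omega t),\\
\widehat f_m(u,\omega)&=\frac{m^{1/3}}2\int_{|v-u|\le m^{-1/3}}J_m(v,\omega)J_m(v,\omega)^*\,dv.
\end{align*}
Put $M=n^{1/4}$ and $L=\frac15\log M$. Define a second taper $w$ by
\begin{equation}\label{eq:taper}
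\widehat w(x)=\int w(v)\ee(xv)\,dv=\Big(\frac{\sinh s}{s}\Big)^4,\qquad s=\tfrac14\sqrt{x(L-x)}.
\end{equation}
The function $\widehat w$ is integrable and entire of exponential type $1$, so $w$ is supported in $|v|\le1/(2\pi)$. Given a threshold $\Lambda\ge2$, the procedure is as follows.

\begin{itemize}
\item[Step 1.] Let $\delta$ run downwards through the powers of two in $[\sqrt M/T,c_0/20]$. Flag a point $\omega\in\delta\mathbb Z\cap[c_0/2,(1-c_0)/2]$ if
\[
\|\widehat f_{T\delta}(1/2,\omega-2\delta)-\widehat f_{T\delta}(1/2,\omega+2\delta)\|>\kappa^2/2.
\]
After the first level, test only points within $3\delta$ of a point flagged at the preceding level. Split the final flagged set at gaps longer than $c_0/2$. Take the smallest point of each group, obtaining $\widetilde\omega_1<\dots<\widetilde\omega_{\widehat K}$.

\item[Step 2.] Set $\widetilde\omega_0=0$ and $\widetilde\omega_{\widehat K+1}=1/2$. Let $\widehat F_j(u)=\widehat f_{c_0T/20}(u,(\widetilde\omega_{j-1}+\widetilde\omega_j)/2)$, and let $\widehat F_0$ be the complex conjugate of $\widehat F_2$. With $\phi(x)=1/\max(x,\kappa^2)$ applied to eigenvalues, put
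\[
\widehat G_j=\phi(\widehat F_{j-1}+\widehat F_j)\,\widehat F_j\,\phi(\widehat F_j+\widehat F_{j+1}),\qquad 1\le j\le\widehat K.
\]

\item[Step 3.] For each such $j$, let $\widetilde\beta=\widetilde\omega_j$. Let $\widetilde\alpha=\widetilde\omega_{j-1}$ if $j\ge2$, and $\widetilde\alpha=-\widetilde\omega_1$ if $j=1$. Compute
\[
S(x)=M\int w(u-\tfrac12)\,\ee(-xu)\,J_M(u,\widetilde\alpha)^*\widehat G_j(u)J_M(u,\widetilde\beta)\,du.
\]
Let $\widehat\theta$ be the largest $x\in L^{-1}\mathbb Z$ with $|x|\le13\sqrt M$ and $|S(x)|>\Lambda/L$, or zero if there is none. Estimate the width of $B_j$ by $\widehat b_j=\widetilde\beta-\widetilde\alpha+\widehat\theta/T$.

\item[Step 4.] Return $\widehat K$ and $\widehat\omega_j=\widehat b_1/2+\widehat b_2+\dots+\widehat b_j$.
\end{itemize}

\begin{theorem}\label{thm:up}
Suppose Assumptions \ref{as:sep}--\ref{as:noise} hold. For every $\eta>0$ there are $\Lambda,C,n_0$, depending only on $(\eta,c_0,r,\kappa)$, such that for $n\ge n_0$,
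\[
P\Big(\widehat K=K,\ \max_j|\widehat\omega_j-\omega_j|\le\frac C{T\log n}\Big)\ge1-\eta.
\]
\end{theorem}

No relation between $p$ and $T$ is required.

\subsection{A lower bound that smoothness does not remove}

One might expect a much faster rate when there is no noise and the loadings are very smooth. To examine this, call $a=e^h$ an \emph{$(R,\varepsilon)$-gain} if $h$ is analytic and $|h|\le\varepsilon$ on the disc $|z|<R$. The gain is \emph{real} if $h$ is real on the real axis.

\begin{theorem}\label{thm:low}
Fix $R\ge2$. There are $c>0$ and $T_0$, depending only on $(R,c_0,r,\kappa)$, for which the following holds when $T\ge T_0$. Take any model satisfying Assumptions \ref{as:sep}--\ref{as:noise} and any $j\le K$. Let the $j$th partition point be either $\omega_j$ or $\omega_j+\Delta$, in one of two settings.
\begin{itemize}
\item[(a)] Each column of $A_j$ and $A_{j+1}$ is multiplied by an unknown $(R,\varepsilon)$-gain, real for end bands and complex for interior bands. Here $e^{-cT}\le\varepsilon\le1$ and $\Delta=c/\{T\log(T/\varepsilon)\}$. The noise may be zero.
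\item[(b)] There are no gains, the $N_t$ are i.i.d.\ $N(0,n^{-1}I_p)$ with $2\le n\le T$, and $\Delta=c/(T\log n)$.
\end{itemize}
Then every estimator of this point errs by at least $\Delta/2$ with probability at least $1/3$, for some value of the unknowns.
\end{theorem}

Take $K=1$, $\omega_1=1/4$, $r_2=0$, and let $A_1$ be a constant unit vector. With $\varepsilon=1/T$ and $T$ large, all the perturbed models satisfy Assumptions \ref{as:sep}--\ref{as:noise}. Use (a) if $n=T$ and (b) otherwise. Together with Theorem \ref{thm:up}, this shows that \emph{the minimax rate in probability under these assumptions is $1/(T\log n)$ for large $n$}.

Part (a) also shows that knowing the loadings to within $T^{-k}$, for any fixed $k$, does not change the rate. A rate $T^{-1-s}$ with $0<s<1$ would require $\varepsilon\le\exp(-c'T^s)$ for some $c'>0$.

The proof treats a band-limited path as an entire function. Widening the band slightly amounts to an undetectable shift plus a tiny remainder. We absorb the remainder exactly, by moving the zeros of the path and multiplying by a gain.

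\subsection{An interior band with real amplitude}

For interior bands, Theorem \ref{thm:low}(a) uses complex gains. Real gains behave differently. Consider a noise-free scalar series with a single active band,
\begin{equation}\label{eq:bp}
X_t=a(t/T)\int_{\omega_1\le|\lambda|\le\omega_2}\ee(\lambda t)\,d\xi(\lambda).
\end{equation}
Its first band is silent, so it lies outside Assumption \ref{as:load}.

\begin{theorem}\label{thm:bp}
Fix $R\ge2$. In model \eqref{eq:bp}, let $(\omega_1,\omega_2)$ satisfy Assumption \ref{as:sep} and let $a$ be an unknown real $(R,1)$-gain.
\begin{itemize}
\item[(a)] For every $\eta>0$ there are $C$ and an estimator such that, for all large $T$ and all parameter values,
\[
P\big(\max_{j=1,2}|\widehat\omega_j-\omega_j|\le CT^{-3/2}\log T\big)\ge1-\eta.
\]
\item[(b)] There is $c>0$ such that, for all large $T$, every estimator of either point errs by at least $cT^{-3/2}$ with probability at least $1/3$, for some parameter value.
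\end{itemize}
\end{theorem}

If the active band is $[-\omega_1,\omega_1]$ instead, Theorems \ref{thm:up} and \ref{thm:low} give the rate $1/(T\log T)$ for the same gains. The difference arises because a band-pass path has a phase, which a real gain leaves unchanged. The phase continues to a meromorphic function, and the width of the band can be read from a version of its Ahlfors--Shimizu characteristic.

\section{Examples}\label{sec:ex}

\begin{enumerate}
\item \textbf{A partition point in the cross-component only.} Let $p=2$, $K=1$, $\sigma=0$, $A_1=a(u)(1,1)'$ and $A_2=a(u)(1,-1)'$, with $a$ positive and Lipschitz. Each channel alone is modulated white noise, whose law does not depend on $\omega_1$. Together the channels locate $\omega_1$ at rate $1/(T\log T)$.

\item \textbf{Proportional loadings.} Let $K=r=1$ and $A_2=2A_1$. The signal is then a function of a scalar stationary series whose spectral density takes the values $1$ and $4$. The covariance matrix of that series is at least $I_T$, and moving $\omega_1$ by $\Delta$ changes it by at most $6T\Delta$ in Frobenius norm. The Kullback--Leibler divergence is $O(T^2\Delta^2)$, so no estimator beats $1/T$. The linear independence in Assumption \ref{as:load} therefore cannot be dropped.

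\item \textbf{Phases that vary within a band.} Let $\gamma$ be odd, continuous, $1$-periodic and affine on each band. Multiply $A(u,\lambda)$ by $\{1+\gamma'(\lambda)/T\}^{1/2}\ee(u\gamma(\lambda))$. The spectral matrix is still constant on the original bands. Yet the substitution $\lambda\mapsto\lambda+\gamma(\lambda)/T$ shows that the data follow \eqref{eq:model} with partition points $\omega_j+\gamma(\omega_j)/T$. A banded spectral matrix alone thus does not identify the partition points beyond order $1/T$. This is why \eqref{eq:model} makes the transfer function constant on each band.
\end{enumerate}

\section{Concluding remarks}\label{sec:end}

In the factor model studied here, adding channels sharpens the frequency resolution logarithmically until $p/\sigma^2$ reaches a power of $T$. After that, uncertainty about the loadings sets the limit. The results have several limitations. They are asymptotic, the constants are large, and we report no numerical experiments. Theorem \ref{thm:bp} leaves a gap of $\log T$, and its estimator uses exact data and is not a practical algorithm. Adjacent loading spaces that overlap only in part are not covered.

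\appendix
\section{Proofs}

Unnumbered constants $C,c>0$ may change from line to line. We use three Gaussian facts.
\begin{itemize}
\item[(F1)] If $Y=\mathcal L\zeta$ and $Y'=\mathcal L'\zeta$ are linear images in $L^2$ of a standard Gaussian sequence, then $\operatorname{Var}\int Y^*Y'\le2\|\mathcal L^*\mathcal L'\|_{\rm HS}^2\le2\|\mathcal L\|_{\rm op}^2\,E\int\|Y'\|^2$.
\item[(F2)] A nonzero quadratic polynomial $Q$ in Gaussian variables satisfies $P\{|Q|\le s(E|Q|^2)^{1/2}\}\le C\sqrt s$, with $C$ absolute (Carbery and Wright, 2001). This extends to complex $Q$ and to $L^2$ limits.
\item[(F3)] If two centered, jointly Gaussian vectors have largest canonical correlation $\rho$, then even functions of them have correlation at most $\rho^2$ in absolute value. This follows from the Hermite expansion in canonical coordinates, which has no linear term.
\end{itemize}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:up}}]
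\emph{Local transforms.} Let $u\in[1/5,4/5]$ and $\sqrt M\le m\le c_0T/20$. The signal part of $J_m(u,\omega)$ is $\int H(\lambda)\,d\xi(\lambda)$, where
\[
H(\lambda)=\sqrt{m/T}\sum_{t=1}^T\psi\big(m(u-t/T)\big)A(t/T,\lambda)\,\ee((\lambda-\omega)t).
\]
Replace $A(t/T,\lambda)$ by $A(u,\lambda)$ and extend the sum to $\mathbb Z$. By Poisson summation, the signal part becomes
\begin{equation}\label{eq:frozen}
J^0=\sqrt{T/m}\int A(u,\lambda)\,\widehat\psi\big(T(\lambda-\omega)/m\big)\,\ee(T(\lambda-\omega)u)\,d\xi(\lambda).
\end{equation}
Write $J_m=J^0+J^1+J^2$, where $J^2$ is the noise part. The replacement changes the $t$th matrix by at most $C|u-t/T|$. As $\lambda$ varies, $A(\cdot,\lambda)$ takes at most $2K\le1/c_0$ values. Parseval's identity, applied to each value and to the noise weights, gives
\begin{equation}\label{eq:rem}
E\|J^1\|^2\le Cm^{-2},\qquad E\,J^2(J^2)^*\preceq(\sigma^2/p)I_p,\qquad E\|J_m\|^2\le C.
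\end{equation}

By Schur's test, the map from a sequence in $\ell^2$ to its transform in $L^2(du)$ has squared norm at most $C/m$. The covariance matrix of channel $l$ has operator norm at most $C\sum_j\sup_u\|A_{j,l}(u)\|^2+\sigma^2/p$, where $A_{j,l}$ is row $l$ of $A_j$. These bounds have a bounded sum over $l$, since
\[
\sum_l\sup_u\|A_{j,l}(u)\|^2\le2\|A_j(0)\|^2+2\int_0^1\|\partial_uA_j\|^2du.
\]
Apply (F1) to each entry of $\widehat f_m$ and sum. For $u\in[1/4,3/4]$ and $[\omega-m/T,\omega+m/T]\subset B_j$, this and \eqref{eq:rem} yield
\begin{equation}\label{eq:mse}
E\|\widehat f_m-E\widehat f_m\|^2\le Cm^{-2/3},\qquad\|E\widehat f_m-F_j(u)\|\le C(m^{-1/3}+n^{-1/2}).
\end{equation}

\emph{Step 1.} Assumption \ref{as:load} gives $\|F_j-F_{j+1}\|\ge\kappa^2$. By \eqref{eq:mse}, for large $n$, a test flags a point within $\delta$ of a partition point, and does not flag a point at distance at least $3\delta$ from all of them, except with probability $C(T\delta)^{-2/3}$. If there has been no earlier error, the points tested after the first level lie within $9\delta$ of a partition point, and include all grid points within $\delta$. So only a deterministic set of bounded size matters at each level.

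Summing over levels, with probability $1-O(M^{-1/3})$ we have $\widehat K=K$ and $|\widetilde\omega_j-\omega_j|\le3\delta\le6\sqrt M/T$ at the last level. This leaves at most $7^K$ possible vectors $(\widetilde\omega_j)$. By a union bound, we may treat this vector as fixed.

\emph{Step 2.} Fix $j\le K$, write $B_j=[\alpha,\beta]$, and set $A_0=\overline{A_2}$ and $F_0=\overline{F_2}$. Let $Q_\pm=A_j^*\phi(F_j+F_{j\pm1})$. For $D=[A_j,A_{j\pm1}]$ we have $D^*\phi(DD^*)D=I$, so
\[
Q_\pm A_j=I,\qquad Q_\pm A_{j\pm1}=0.
\]
The population version of $\widehat G_j$ is $G_j=Q_-^*Q_+$. The function $\phi$ is bounded and Lipschitz, hence Lipschitz on Hermitian matrices in Frobenius norm. Thus \eqref{eq:mse} gives $E\|\widehat G_j(u)-G_j(u)\|^2\le Cn^{-2/3}$.

\emph{Reduction of $S$.} Let the signs $-$ and $+$ refer to transforms at $\widetilde\alpha$ and $\widetilde\beta$, with $m=M$. Put $v_\pm=Q_\pm J^0_\pm$. This is the integral \eqref{eq:frozen} restricted to $B_j$, with $A_j$ replaced by the identity. Let $S^0$ be $S$ with $v_-^*v_+$ in place of $J_-^*\widehat G_jJ_+$. From \eqref{eq:taper},
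\begin{equation}\label{eq:w}
\widehat w\ge1\text{ on }[0,L],\qquad|\widehat w(x)|\le C(1+L|x|)^{-2}\text{ for }x\le0,\qquad\|w\|_\infty\le Ce^L.
\end{equation}

We bound $E\max_x|S(x)-S^0(x)|$ over the grid of Step 3. Taking absolute values inside the integral, replacing $\widehat G_j$ by $G_j$ costs $CMe^Ln^{-1/3}$. The terms containing noise cost $CMe^Ln^{-1/2}$, since $E\|Q_\pm J^2_\pm\|^2\le C/n$. The product of the two $J^1$ terms costs $Ce^L/M$.

There remain $v_-^*Q_+J_+^1$ and its mirror image. By (F1), Schur's test and \eqref{eq:rem}, each contributes a variance of at most $Ce^{2L}/M$ at each of the $O(L\sqrt M)$ grid points. For the mean, note that $v_-$ involves only frequencies at distance at least $c_0/2$ from $\widetilde\beta$ modulo one. At these frequencies the integrand of $J_+^0$ vanishes, and summation by parts gives $\|H(\lambda)\|\le C\sqrt{M/T}$. The mean is therefore at most $CMe^L\sqrt{M/T}$. Altogether,
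\begin{equation}\label{eq:red}
E\max_x|S(x)-S^0(x)|\le Ce^LL^{1/2}M^{-1/4}=o(1/L).
\end{equation}

\emph{Step 3.} Put $\theta=T(\beta-\alpha-\widetilde\beta+\widetilde\alpha)$, so that $|\theta|\le12\sqrt M$. Write the frequencies in $v_+$ and $v_-$ as $\beta-y/T$ and $\alpha+y'/T$. Then
\[
E|S^0(x)|^2=c_j\int_0^\infty\!\!\int_0^\infty\widehat w(\theta-x-y-y')^2\,\Psi(y,y')\,dy\,dy'.
\]
Here $\Psi$ is the product of the two factors $\widehat\psi^2$. It is at most $1$, and equals $1$ for $y,y'\le1$. For $j\ge2$, the processes $v_\pm$ are independent and $c_j=r_j$. For $j=1$, we have $v_-=\overline{v_+}$ with $v_+$ circular, and $c_1=2r_1$.

For $x\ge\theta$, \eqref{eq:w} gives $E|S^0(x)|^2\le CL^{-2}\{1+L(x-\theta)\}^{-2}$. Summing over the grid, the probability that $|S^0(x)|>(\Lambda-1)/L$ for some such $x$ is at most $C/\Lambda^2$.

Next fix $k\ge1$ and take a grid point $x^*\in[\theta-(k+1)/L,\theta-k/L]$. For large $n$, the region $y+y'\le k/L$ gives $E|S^0(x^*)|^2\ge k^2/(2L^2)$. By (F2), $|S^0(x^*)|\le(\Lambda+1)/L$ has probability at most $C\sqrt{\Lambda/k}$. With \eqref{eq:red},
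\[
P\{|\widehat\theta-\theta|>(k+1)/L\}\le C\Lambda^{-2}+C\sqrt{\Lambda/k}+o(1).
\]
Choose $\Lambda$, then $k$, then $n_0$. Since $\widehat b_j-|B_j|=(\widehat\theta-\theta)/T$ and $L=\frac1{20}\log n$, the theorem follows.
\end{proof}

The other two proofs concern scalar band-limited paths. For $c_0/4\le b\le1/2$ and $z=x+iy$, let
\[
V(z)=\int_{-b}^b\ee(\lambda Tz)\,d\xi(\lambda),\qquad\cE(z)=e^{2\pi bT|y|},\qquad F^\#(z)=\overline{F(\bar z)}.
\]
In the \emph{real case}, $\xi$ has Hermitian symmetry and $V=V^\#$. In the \emph{complex case}, $\xi$ is circular white noise.

Let $\cH$ consist of the functions $f(z)=\int_{-b}^bk(\lambda)\ee(\lambda Tz)\,d\lambda$ with $\|f\|_\cH^2=\int|k|^2=T\int_{\mathbb R}|f|^2<\infty$. In the real case we also require $f=f^\#$. We have $|f|\le\|f\|_\cH\,\cE$. By the Cameron--Martin formula, the laws of $V$ and $V+f$ are within $\|f\|_\cH$ in total variation.

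\begin{lemma}\label{lem:path}
For some $C_1$, the following hold with probability tending to one, uniformly in $b$:
\begin{itemize}
\item[(i)] $|V(z)|\le T^2(1+|z|)\cE(z)$ for all $z$;
\item[(ii)] $\int_{\mathbb R}|V(x)|^2(1+x^2)^{-1}dx\le T$;
\item[(iii)] $|V(z)|\ge T^{-C_1}\cE(z)$ for $|z|=4R$;
\item[(iv)] in the complex case, $|V(z)|+|V(\bar z)|\ge T^{-C_1}\cE(z)$ for $|z|\le T$.
\end{itemize}
\end{lemma}

\begin{proof}
Integration by parts gives (i), since $\sup_\lambda|\xi([-b,\lambda])|=O_P(1)$. Markov's inequality gives (ii). By Cauchy's estimate on discs of radius $1/T$, (i) implies $|V'|\le CT^3(1+|z|)\cE$. So $|V|/\cE$ is $T^C$-Lipschitz on $|z|\le T$.

For $|y|\le T$, put
\[
s_1^2=\int_{-b}^b\cosh^2(2\pi\lambda Ty)\,d\lambda,\qquad s_2^2=\int_{-b}^b\sinh^2(2\pi\lambda Ty)\,d\lambda.
\]
Then $s_1\ge c\cE/T$ and $s_2\ge c\min(1,|y|)\cE/T$. In both cases, the real and imaginary parts of $V(z)$ are independent, with standard deviations at least $cs_1$ and $cs_2$. Since $|V|^{-3/2}\le|\operatorname{Re}V|^{-3/4}|\operatorname{Im}V|^{-3/4}$,
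\[
E(|V|/\cE)^{-3/2}\le T^C\min(1,|y|)^{-3/4}.
\]
Hence the integral of $(|V|/\cE)^{-3/2}$ over the circle is at most $T^C$ with probability tending to one. If $|V|/\cE\le s\le1$ somewhere on the circle, the Lipschitz bound makes this integral at least $s^{-1/2}T^{-C}$. This proves (iii).

In the complex case, $\{V(z)\pm V(\bar z)\}/2$ are independent circular Gaussians $Z_1,Z_2$ with variances $s_1^2,s_2^2$. Repeat the argument with the area integral over $|z|\le T$, using $(|V(z)|+|V(\bar z)|)^{-5/2}\le|Z_1|^{-7/4}|Z_2|^{-3/4}$. This proves (iv).
\end{proof}

\begin{lemma}[Extrapolation]\label{lem:ext}
Let $\rho\ge1$, let $1\le L\le c_0T$ be an integer, and let $0<\Delta\le1/(100\rho TL)$. Let $V_\Delta$ be the process obtained by moving one or both edges of $[-b,b]$ outwards by $\Delta$ (both in the real case). Then $V_\Delta=V+W_1+W_2$, where $(W_1,W_2)$ is independent of $V$, $W_1\in\cH$, $W_2$ is entire, and
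\[
E\|W_1\|_\cH^2\le C\rho\Delta TL,\qquad E|W_2(z)|^2\le C\Delta e^{-2L}\cE(z)^2\quad(|z|\le\rho).
\]
\end{lemma}

\begin{proof}
Put $\ell=L/(100\rho T)\le b$, so that $\Delta\le\ell/L^2$. Let $P_l$ be the orthonormal Legendre polynomials on $[b-\ell,b]$. For $\lambda\in[b,b+\Delta]$, define
\[
k_\lambda(\nu)=\sum_{l<L}P_l(\lambda)P_l(\nu),\qquad f_\lambda(z)=\int_{b-\ell}^bk_\lambda(\nu)\ee(\nu Tz)\,d\nu,\qquad f_{-\lambda}=f_\lambda^\#.
\]
The classical Legendre polynomial of degree $l$ is at most $e^{ls}$ at $\cosh s$, for $s\ge0$. Also $1+2/L^2\le\cosh(2/L)$. Hence $\int k_\lambda^2\le e^4L^2/\ell$ and $\int|k_\lambda|\le e^2L$.

The kernel $k_\lambda$ reproduces the value at $\lambda$ of every polynomial of degree less than $L$. For $|\nu-b|\le\ell$ and $|z|\le\rho$, the Taylor polynomial of degree $L-1$ of $\nu\mapsto\ee((\nu-b)Tz)$ at $b$ has error at most $(0.063L)^Le^{0.063L}/L!\le5^{-L}$. Therefore
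\[
|\ee(\lambda Tz)-f_\lambda(z)|\le(1+e^2L)5^{-L}\cE(z)\le Ce^{-L}\cE(z).
\]
Take $W_1=\int f_\lambda\,d\xi(\lambda)$ over the added frequencies, and let $W_2$ be the rest.
\end{proof}

We now put a prior on the gains. Let $a=e^h$ with
\[
h(z)=\frac\varepsilon2\sum_{l\ge0}\zeta_l\Big(\frac z{2R}\Big)^l,
\]
where the $\zeta_l$ are independent of each other and of $V$. They are uniform on $[-1,1]$ in the real case and on the unit disc in the complex case. Then $a$ is an $(R,\varepsilon)$-gain. The \emph{sample} of a function means its values at $t/T$, $t=1,\dots,T$.

\begin{lemma}[Moving the zeros]\label{lem:zero}
There is $C_2$ with the following property. Let $W$ be a fixed entire function, with $W=W^\#$ in the real case. Suppose $|W|\le s\cE$ on $|z|\le4R+1$, where $s\le\varepsilon T^{-C_2}$. Then the total variation distance between the samples of $a(V+W)$ and $aV$ tends to zero, uniformly in $W$, $b$ and $\varepsilon\le1$.
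\end{lemma}

\begin{proof}
The exponents $C$ below do not depend on $C_2$. Let $\cG$ be the set of paths satisfying (i)--(iii) of Lemma \ref{lem:path}. Every $V\in\cG$ satisfies $|V|\ge\frac12T^{-C_1}\cE$ on the annulus $\big||z|-4R\big|\le T^{-C}$. There $\varphi=\log(1+W/V)$ is analytic and bounded by $sT^C$.

Split its Laurent series as $\varphi_++\varphi_-$, where $\varphi_-$ contains the negative powers. Cauchy's estimates give $|\varphi_+|\le sT^C$ for $|z|\le4R$, and $|\varphi_-|\le sT^C/|z|$ for $|z|\ge4R$. Define
\[
\Phi(V)=\begin{cases}(V+W)e^{-\varphi_+},&|z|\le4R,\\ Ve^{\varphi_-},&|z|\ge4R.\end{cases}
\]
The two formulas agree on the annulus, so $\Phi(V)$ is entire. In the real case, all the Laurent coefficients are real. Outside $\cG$, put $\Phi(V)=V$.

For $V\in\cG$, we have $a(V+W)=ae^{\varphi_+}\Phi(V)$ on $[0,1]$. Given $V$, adding $\varphi_+$ to $h$ shifts $\zeta_l$ by at most $2^{1-l}sT^C/\varepsilon$. The samples of $a(V+W)$ and $a\Phi(V)$ are therefore within $CsT^C/\varepsilon+P(V\notin\cG)=o(1)$ in total variation. It remains to compare the samples of $\Phi(V)$ and $V$.

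Put $\Gamma(V)=\Phi(V)-V$. By (i), it has exponential type at most $2\pi bT$. By (ii) and the decay of $\varphi_-$, it is square integrable on $\mathbb R$. The Paley--Wiener theorem gives $\Gamma(V)\in\cH$, and $\|\Gamma(V)\|_\cH\le sT^C$.

Suppose $V,\widetilde V\in\cG$ and $f=V-\widetilde V\in\cH$. Since $|f|\le\|f\|_\cH\cE$, we have $|\varphi-\widetilde\varphi|\le sT^C\|f\|_\cH$ on the annulus. So $\varphi_\pm-\widetilde\varphi_\pm$ obey the bounds above with an extra factor $\|f\|_\cH$. For $|z|\ge4R$,
\[
\Gamma(V)-\Gamma(\widetilde V)=f(e^{\varphi_-}-1)+\widetilde V(e^{\varphi_-}-e^{\widetilde\varphi_-}).
\]
For $|z|\le4R$, the difference is $f(e^{-\varphi_+}-1)+(\widetilde V+W)(e^{-\varphi_+}-e^{-\widetilde\varphi_+})$. Thus, with $\gamma=sT^C$,
\begin{equation}\label{eq:lip}
\|\Gamma(V)\|_\cH\le\gamma,\qquad\|\Gamma(V)-\Gamma(\widetilde V)\|_\cH\le\gamma\|V-\widetilde V\|_\cH.
\end{equation}

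Let $\cH_0\subset\cH$ be the orthogonal complement of the functions with zero sample, and let $\Pi$ be the projection onto it. Its real dimension is at most $2T$. Write $V=Z+V^\perp$, where $Z$ is an isotropic Gaussian vector in $\cH_0$, and $V^\perp$ is independent of $Z$ and has zero sample. Then $\Phi(V)$ has the same sample as $\Psi(Z)=Z+\Pi\Gamma(Z+V^\perp)$.

Condition on $V^\perp$ and let $\mathcal S=\{Z:Z+V^\perp\in\cG,\ \|Z\|_\cH\le T\}$. By \eqref{eq:lip}, $\Psi$ is injective on $\mathcal S$, with a $(1-\gamma)^{-1}$-Lipschitz inverse. That inverse increases Lebesgue measure by at most a factor $(1-\gamma)^{-2T}$. The Gaussian densities at $Z$ and $\Psi(Z)$ differ by at most a factor $e^{C\gamma T}$. Hence, for every Borel set $\mathcal B$,
\[
P\{Z\in\mathcal S,\ \Psi(Z)\in\mathcal B\}\le(1-\gamma)^{-2T}e^{C\gamma T}P(Z\in\mathcal B).
\]
For large $C_2$ the factor is $1+o(1)$. Unconditionally, $P(Z\in\mathcal S)\to1$, which completes the proof.
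\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:low}}]
Moving $\omega_j$ affects at most $2r$ independent scalar factors, one for each column of $A_j$ and $A_{j+1}$. We change them one at a time. For each factor, demodulate by the center of the smaller of its two possible bands. Its two versions become $V$ and $V_\Delta$ of Lemma \ref{lem:ext}, in the real case for end bands and in the complex case otherwise. Conditionally on $(W_1,W_2)$, removing $W_1$ is a Cameron--Martin shift. On average it costs at most $C\sqrt{\Delta TL}$ in total variation.

For (a), draw the gains independently from the prior. Take $\rho=4R+2$ and $L=\lceil(C_2+2)\log(T/\varepsilon)\rceil$. The conditions of Lemma \ref{lem:ext} hold when $c$ is small and $T$ is large. The mean value inequality on discs of radius $1/T$ gives
\[
E\sup_{|z|\le4R+1}|W_2/\cE|^2\le CT^2e^{-2L}.
\]
So, with probability tending to one, $W_2$ satisfies the hypothesis of Lemma \ref{lem:zero} with $s=T^2e^{-L}$. Removing it costs $o(1)$.

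For (b), take $\rho=1$ and $L=\lceil\log n\rceil$. The contribution of $W_2$ to the data has expected squared norm at most $CT\Delta e^{-2L}$. In white noise of variance $1/n$, removing it costs at most $C(nT\Delta e^{-2L})^{1/2}\le C\sqrt{\Delta TL}$.

In both settings, the two laws of the data, averaged over any gains, are within $C\sqrt c+o(1)\le1/3$ in total variation. Le Cam's two-point argument finishes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:bp}(a)}]
Put $\mu=(\omega_1+\omega_2)/2$ and $b=(\omega_2-\omega_1)/2$. Then
\begin{equation}\label{eq:expl}
X_t=2a(t/T)\operatorname{Re}\{\ee(\mu t)V(t/T)\},
\end{equation}
with $V$ in the complex case. An \emph{explanation} of the data is a tuple $(\mu,b,a,V)$ satisfying \eqref{eq:expl}, with admissible parameters and an entire $V$ obeying (i) and (iv) of Lemma \ref{lem:path}. We show that all typical explanations have nearly the same $(\mu,b)$.

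\emph{1. Two explanations have almost the same phase.} Mark a second explanation with tildes, and set
\[
W=\ee((\widetilde\mu-\mu)Tz)\widetilde V,\qquad F=\ee(\mu Tz)(aV-\widetilde aW),\qquad D=WV^\#-W^\#V.
\]
On $|z-\frac12|\le\frac12$, Assumption \ref{as:sep} and (i) give $|F|\le CT^2e^{-2\pi c_0Ty}$ for $y\ge0$, and $|F|\le CT^2e^{(\pi-2\pi c_0)T|y|}$ for $y\le0$.

We use the following fact twice. If $Q$ is analytic with $|Q|\le CT^2e^{-2\pi c_0T|y|}$ on a fixed disc centered at $1/2$, then $|Q|\le CT^2e^{-cT}$ on the disc of half the radius. This follows by bounding $\log|Q|$ by its Poisson integral.

The function $F+F^\#$ vanishes at the sample points. Hence $Q=(F+F^\#)/\sin(\pi Tz)$ is analytic on $|z-\frac12|\le\frac13$. It satisfies the stated bound there: directly at distance at least $1/(4T)$ from the sample points, and by the maximum principle near them. It follows that $|F+F^\#|\le CT^2e^{-2\pi c_0T|y|}$ on a sufficiently small fixed disc.

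The same bound holds for $F$ on that disc, using $F=(F+F^\#)-F^\#$ when $y<0$. So $F$ is exponentially small on a fixed disc about $1/2$. On the real axis, $\widetilde aD=-2i\operatorname{Im}\{\ee(-\mu Tx)F\overline V\}$. Consequently there are $x_0,c_1>0$, depending only on $c_0$, such that for large $T$,
\begin{equation}\label{eq:D}
|D|+|D'|\le e^{-c_1T}\quad\text{on }I=[\tfrac12-x_0,\tfrac12+x_0].
\end{equation}

\emph{2. A functional that measures the width.} Let $\tau=C_3T^{-1}\log T$, with $C_3$ chosen below. Put $z(\zeta)=\frac12+x_0\tanh(\zeta/2)$, and let $\Omega$ be the image of the strip $|\operatorname{Im}\zeta|<\pi-\tau$. Its upper boundary is the circular arc
\[
z_s=x_s+iy_s=\frac12+x_0\,\frac{\sinh s+i\sin\tau}{\cosh s-\cos\tau},\qquad s\in\mathbb R.
\]
Write $z_*$ for the top of the arc, attained at $s=0$, and $y_*\asymp1/\tau$ for its height. For large $T$, $\Omega$ lies in $|z|\le T-1$. Define
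\begin{gather*}
U_V(z)=\log\{|V(z)|^2+|V(\bar z)|^2\},\qquad\Theta(V)=\int_{\mathbb R}\varrho(s)U_V(z_s)\,ds-\int_0^1U_V(z(s))\,ds,\\
\varrho(s)=\int_0^1\frac1{2(\pi-\tau)}\operatorname{sech}\frac{\pi(s-s')}{2(\pi-\tau)}\,ds'.
\end{gather*}
The probability density $\varrho$ is at most $Ce^{-|s|/2}$, and at least $c$ on $[-1,1]$. By Poisson's formula for the strip, the difference of averages defining $\Theta$ vanishes on continuous functions on $\overline\Omega$ that are harmonic inside and even in $y$. Comparing $U_W-U_V$ with the harmonic function having the same boundary values gives
\begin{equation}\label{eq:green}
|\Theta(W)-\Theta(V)|\le CT^2\sup_\Omega|\nabla^2(U_W-U_V)|.
\end{equation}

\emph{3. Its mean and variance.} Let $V$ be the Gaussian path, and put $q(v)=\sinh(v)/v$. By the decomposition in the proof of Lemma \ref{lem:path}, $U_V(z)$ has the law of
\[
\log(2b)+\log\{(q(v)+1)E_1+(q(v)-1)E_2\},\qquad v=4\pi bT|y|,
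\]
with $E_1,E_2$ independent standard exponentials. Its variance is bounded. The term $\log(2b)$ cancels in $\Theta$. The derivative of the other term in $v$ is at least $q'(v)/(q(v)+1)$, which is nonnegative and tends to one. Since $y_s\ge c/\tau$ for $|s|\le\tau$, the mean $\vartheta(b)=E\Theta(V)$ satisfies
\begin{equation}\label{eq:mean}
|\vartheta(b)-\vartheta(\widetilde b)|\ge cT|b-\widetilde b|.
\end{equation}

The variable $U_V(z)$ is an even function of the stochastic integrals of $\cosh(2\pi\lambda Ty)\ee(\lambda Tx)$ and $\sinh(2\pi\lambda Ty)\ee(\lambda Tx)$, which are orthogonal. After normalization in $L^2[-b,b]$, the hyperbolic factors have supremum and total variation at most $C(1+T|y|)^{1/2}$. Integration by parts bounds the canonical correlations between two points, and (F3) gives
\[
|\operatorname{Cov}(U_V(z),U_V(z'))|\le C\min\Big\{1,\frac{(|y|+1/T)(|y'|+1/T)}{(x-x')^2}\Big\}.
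\]
The second integral in $\Theta$ therefore has variance $O(1/T)$. In the first, the ranges $|s|\le\sqrt\tau$ and $|s|\ge\log T$ have mass $O(\sqrt\tau)$.

On the remaining range, $|dx_s/ds|\asymp(\cosh s-1)^{-1}$ and $(y_s+1/T)/|dx_s/ds|\le C(\tau+e^{|s|}/T)$. Split this range into dyadic intervals for $|s|\le1$ and unit intervals for $|s|\ge1$. The integral over an interval of length $\ell$ containing $s$ has variance at most $C\ell(\tau e^{-|s|}+1/T)$. Summing standard deviations,
\begin{equation}\label{eq:var}
\operatorname{Var}\Theta(V)\le CT^{-1}\log^2T.
\end{equation}

\emph{4. The estimator.} Call an explanation \emph{typical} if
\[
\min\{|V(z_*)|,|V(\bar z_*)|\}\ge T^{-2}\cE(z_*),\qquad|\Theta(V)-\vartheta(b)|\le\Lambda T^{-1/2}\log T.
\]
Both $V(z_*)$ and $V(\bar z_*)$ have standard deviation at least $c\cE(z_*)/T$. So, by Lemma \ref{lem:path} and \eqref{eq:var}, the truth is a typical explanation with probability at least $1-\eta$ when $\Lambda$ and $T$ are large.

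Return the lexicographically smallest $(\mu,b)$ among typical explanations, or a fixed value if there is none. The conditions are closed and the functions form normal families, so this choice exists and is measurable. It remains to compare two typical explanations.

\emph{5. The centers agree.} Put $\gamma=|\widetilde\mu-\mu|$ and $\cE_*=e^{2\pi(b+\widetilde b+\gamma)T|y|}$. By (i), $|D|+|D'|\le CT^5(1+|z|)^2\cE_*$. Multiplying $D$ or $D'$ by $\ee((b+\widetilde b+\gamma)Tz)/(z+i)^2$ gives a bounded analytic function on the upper half-plane.

In that half-plane, the harmonic measure of $I$ at $z(\zeta)$ is $1-\operatorname{Im}\zeta/\pi$. This is at least $\tau/\pi$ on $\Omega$. The two-constants theorem, \eqref{eq:D} and the symmetry $D^\#=-D$ give
\begin{equation}\label{eq:small}
|D|+|D'|\le T^{-C_4}\cE_*\quad\text{on }\overline\Omega,
\end{equation}
where $C_4=c_1C_3/\pi-8$ can be made as large as we wish.

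At $z_*$, one of the two terms of $D$ has modulus at least $T^{-4}\cE_*$. The other has modulus at most $T^6e^{-4\pi\gamma Ty_*}\cE_*$. By \eqref{eq:small},
\begin{equation}\label{eq:center}
e^{4\pi\gamma Ty_*}\le2T^{10},\qquad\text{so}\qquad\gamma\le CT^{-2}\log^2T.
\end{equation}

\emph{6. The widths agree.} Let $\mathbf v=(V,V^\#)$ and $\mathbf w=(W,W^\#)$, and write $\wedge$ for the $2\times2$ determinant. Then $D=\mathbf w\wedge\mathbf v$ and $\nabla^2U_V=4|\mathbf v\wedge\mathbf v'|^2/\|\mathbf v\|^4$.

On $\Omega$, (i) and (iv) give $\|\mathbf v\|\ge T^{-C}\cE$ and $\|\mathbf v\|+\|\mathbf v'\|\le T^C\cE$. By the first bound in \eqref{eq:center}, the same holds for $\mathbf w$ with $\widetilde\cE$, and $\cE_*\le T^C\cE\widetilde\cE$. These exponents do not depend on $C_3$.

At a given point, write $\mathbf w=g\mathbf v+\mathbf r$ with $\mathbf r\perp\mathbf v$. Then $\|\mathbf r\|=|D|/\|\mathbf v\|$, and
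\[
\|\mathbf w\|^2=|g|^2\|\mathbf v\|^2+\|\mathbf r\|^2,\qquad\mathbf w\wedge\mathbf w'=g^2\,\mathbf v\wedge\mathbf v'-gD'+\mathbf r\wedge(\mathbf w'+g\mathbf v').
\]
With \eqref{eq:small}, these identities give $|\nabla^2(U_W-U_V)|\le T^{C-C_4}$. For large $C_3$, \eqref{eq:green} yields $|\Theta(W)-\Theta(V)|\le1/T$.

Also $|U_W-U_{\widetilde V}|\le4\pi\gamma T|y|$ and $\int\varrho(s)y_s\,ds\le C$. Hence $|\Theta(\widetilde V)-\Theta(V)|\le CT^{-1}\log^2T$. Typicality and \eqref{eq:mean} now give $|b-\widetilde b|\le CT^{-3/2}\log T$. Together with \eqref{eq:center}, this proves (a).
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:bp}(b)}]
We construct a real gain that imitates a wider band. Let $\Sigma(a,b)$ be the covariance matrix of the sample of $aV$, in the complex case. Let $b\in[1/13,1/11]$, $|\Delta|=cT^{-3/2}$ and $\delta=2\pi T\Delta$.

Consider
\[
\chi(w)=\frac4\pi\sum_{l\ge0}\frac{(-1)^lw^{2l+1}}{(2l+1)^2}=\frac4\pi\int_0^w\frac{\arctan\zeta}\zeta\,d\zeta.
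\]
It is analytic on $\mathcal D=\{|w|<1\}\cup\{\operatorname{Re}w>0,\ |w|<2\}$ and continuous on the closure. The Fourier series of the triangle wave shows that $\operatorname{Im}\chi(e^{is})=s$ for $|s|\le\pi/2$. For a constant $R_1\ge R$, put
\[
k(w)=e^{\delta R_1\chi(w)},\qquad a_\Delta(z)=e^{-i\delta z}k(e^{iz/R_1})=e^{i\delta z}k(e^{-iz/R_1}).
\]
Then $a_\Delta$ is a real $(R,C|\delta|)$-gain, and $a_{-\Delta}=1/a_\Delta$.

Let $d=\lfloor R_1bT\rfloor$, and let $P=2^{-d}\sum_{l=0}^d\binom dlk_l$ be the Euler mean of the Taylor polynomials $k_l$ of $k$. The coefficients of $\chi$ are absolutely summable, so $|P-1|\le C|\delta|$ on the unit circle. Cauchy's formula gives
\[
k(w)-P(w)=\frac1{2\pi i}\int_{\partial\mathcal D}\frac{k(\zeta)}{\zeta-w}\,\frac w\zeta\Big(\frac{1+w/\zeta}2\Big)^d\,d\zeta.
\]
For $w=e^{is}$ with $|s|\le1/2$, the ratio $w/\zeta$ lies in the closed unit disc and stays away from $1$. Thus $|k(w)-P(w)|\le Ce^{-c_2d}$, with $c_2>0$ absolute.

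Take $f\in\cH$ with $\|f\|_\cH\le1$. Split it as $f_1+f_2$ by multiplying its spectrum by weights $\phi$ and $1-\phi$. Here $\phi$ decreases linearly from $1$ to $0$ on $[-b/2,b/2]$ and is constant on either side. Define
\[
\widetilde f=e^{-i\delta z}P(e^{iz/R_1})f_1+e^{i\delta z}P(e^{-iz/R_1})f_2.
\]
The polynomials shift the spectrum of $f_1$ upwards and that of $f_2$ downwards, by at most $b/(2\pi)$. So $\widetilde f$ has spectrum in $[-b-\Delta,b+\Delta]$.

The shifted weights $\phi(\lambda+\Delta)$ and $1-\phi(\lambda-\Delta)$ sum to at most $1+C|\Delta|$. The Cauchy--Schwarz inequality then gives $\|e^{-i\delta z}f_1+e^{i\delta z}f_2\|_\cH\le1+C|\Delta|$, where the norm is still $(T\int_{\mathbb R}|\cdot|^2)^{1/2}$. Hence $\|\widetilde f\|_\cH\le1+C|\delta|$. Moreover $|\widetilde f-a_\Delta f|\le Ce^{-c_2d}$ on $[0,1]$.

For $v\in\mathbb C^T$, the quantity $\{v^*\Sigma(a,b)v\}^{1/2}$ is the supremum of $|\sum_t\bar v_t(af)(t/T)|$ over the unit ball of $\cH$. Therefore
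\[
\{v^*\Sigma(a_\Delta,b)v\}^{1/2}\le(1+C|\delta|)\{v^*\Sigma(1,b+\Delta)v\}^{1/2}+C\sqrt T\,e^{-c_2d}\|v\|.
\]
We also have $\Sigma(1,b+\Delta)\succeq e^{-C_5T}I$, with $C_5$ absolute. To see this, interpolate a polynomial of degree $T-1$ at the nodes $\ee(s+l/(14T))$, $0\le l<T$. The Lagrange polynomials are at most $C^T$ on the unit circle. Averaging the resulting inequality over $s\in[-1/14,0]$ gives the claim.

Choose $R_1$ so that $c_2d\ge C_5T$. The last term in the display can then be absorbed, and
\[
\Sigma(a_\Delta,b)\preceq(1+C|\delta|)\,\Sigma(1,b+\Delta).
\]
Now take $b=1/12$. Apply this also with $(b+\Delta,-\Delta)$ in place of $(b,\Delta)$, and multiply on both sides by the diagonal matrix of values of $a_\Delta$. This gives $\Sigma(1,b+\Delta)\preceq(1+C|\delta|)\Sigma(a_\Delta,b)$.

All $T$ relative eigenvalues of the two matrices are thus $1+O(|\delta|)$. The Kullback--Leibler divergence between the two Gaussian laws is at most $CT\delta^2\le Cc^2$. With $\mu=1/4$, the data \eqref{eq:expl} are the same function of the sample of $aV$ under both hypotheses, while each partition point differs by $|\Delta|$. For small $c$, Pinsker's inequality and Le Cam's two-point argument prove (b).
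\end{proof}

\end{document}
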